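# A Short Proof of the Stability of the Normalized LMS Algorithm with Independent Data

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Tarrab and Feuer proved that, for uncorrelated Gaussian data with a nonsingular covariance, the mean and covariance equations of the normalized least mean square (NLMS) algorithm are asymptotically stable for every gain $0<\beta<2$. We prove this by applying the triangle inequality to the length of the error vector. One estimate covers both equations, and no moment of the data is computed. The proof needs only that the data vector is almost surely nonzero and is not confined to a hyperplane through the origin. For Gaussian data we also recover the explicit rate of the original proof and, with at least three weights, the convergence of the mean square error.**

## I. Introduction

The normalized least mean square (NLMS) algorithm of Nagumo and Noda [1] divides each LMS correction by the energy of the current data vector. Its appeal is that a safe gain can be chosen without knowing the input statistics. Convergence conditions were studied by Bitmead and Anderson [2], and the moments for Gaussian inputs by Bershad [3]. Tarrab and Feuer [4, Proposition 3.1] proved that the equations for the mean and covariance of the weight error are asymptotically stable whenever $0<\beta<2$. They diagonalize the input covariance and then argue separately for the mean, the off-diagonal covariances and the diagonal covariances.

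Later treatments avoid the Gaussian calculations. Al-Naffouri and Sayed [5] derive a state-space model from energy conservation. The shortest earlier proof known to us comes from the randomized Kaczmarz method, which has the same update. It computes the expected loss of squared error in one step. This argument is due to Strohmer and Vershynin [6] for unit gain, and it was extended to general distributions in [7] and to general gains in [8]. It controls the trace of the covariance, and further steps lead from there to the two equations of [4].

We use the same classical geometry, namely that a relaxed projection does not lengthen vectors. However, we average the length instead of its square, and we measure covariances by the spectral norm instead of the trace. Both equations are then contractions for the same reason, and the further steps disappear. The theorem is that of [4], and its validity for non-Gaussian data is known. Our contribution is the proof.

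Section II recalls the equations, and Section III proves their stability. Section IV compares the proof with earlier ones and obtains an explicit rate. Section V concludes. Two Gaussian bounds, neither of which is used in the stability proof, are derived in the Appendix.

## II. The Normalized LMS Algorithm and Its Moment Equations

We write $|v|$ for Euclidean length and $\|M\|=\max_{|v|=1}|Mv|$ for the spectral norm. Given vectors $X_k\in\mathbb{R}^n$ and scalars $d_k$, the algorithm is

$$W_{k+1}=W_k+\beta\,\frac{d_k-X_k^TW_k}{|X_k|^2}\,X_k. \tag{2.1}$$

To recall where the moment equations come from, we use the customary model.

*Assumption 1:* $X_k$ has zero mean and is jointly Gaussian with $d_k$. The matrix $R=E\{X_kX_k^T\}$ is positive definite, with eigenvalues $\lambda_i$ ranging from $\lambda_{\min}$ to $\lambda_{\max}$.

*Assumption 2:* The pairs $(X_k,d_k)$ are independent and identically distributed, and $W_0$ is deterministic.

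Put $W^*=R^{-1}E\{d_kX_k\}$, $V_k=W_k-W^*$, $e_k^*=d_k-X_k^TW^*$ and $\epsilon^*=E\{(e_k^*)^2\}$. Let $X$ have the distribution of $X_k$, and define

$$\Pi=\frac{XX^T}{|X|^2},\qquad A=I-\beta\Pi,\qquad B=E\{\Pi\},\qquad H=E\left\{\frac{XX^T}{|X|^4}\right\}. \tag{2.2}$$

With $A_k$ denoting the value of $A$ at $X_k$, (2.1) becomes

$$V_{k+1}=A_kV_k+\beta e_k^*\,\frac{X_k}{|X_k|^2}. \tag{2.3}$$

The jointly Gaussian variables $e_k^*$ and $X_k$ are uncorrelated, so $V_k$, $X_k$ and $e_k^*$ are independent. For $n\ge3$, all terms of (2.3) have finite second moments, by (3.1) below. In $V_{k+1}$ and $V_{k+1}V_{k+1}^T$, the terms linear in $e_k^*$ are odd in $X_k$ and average to zero. Thus $m_k=E\{V_k\}$ and $C_k=E\{V_kV_k^T\}$ satisfy

$$m_{k+1}=E\{A\}\,m_k, \tag{2.4}$$

$$C_{k+1}=T(C_k)+\beta^2\epsilon^*H,\qquad\text{where } T(M)=E\{AMA\}. \tag{2.5}$$

Expanding gives

$$E\{A\}=I-\beta B,\qquad T(M)=M-\beta(BM+MB)+\beta^2E\{\Pi M\Pi\}.$$

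Hence (2.4) and (2.5) are exactly equations (3.6) and (3.7) of [4], where they are written in a basis that diagonalizes $R$.

As in [4], asymptotic stability refers to the autonomous parts $m\mapsto E\{A\}m$ and $M\mapsto T(M)$. These maps are defined for every $n\ge1$ and depend only on the distribution of $X$. The assumptions about dependence in time therefore play no part in the stability question.

## III. Convergence of the Normalized LMS Algorithm

For (2.5) to converge, we need a finite forcing term and a stable autonomous part. For the first, the Appendix shows that under Assumption 1

$$\|H\|\le\operatorname{tr}H=E\{|X|^{-2}\}\le\frac{1}{(n-2)\lambda_{\min}},\qquad n\ge3. \tag{3.1}$$

For the second, all we need to know about $X$ is that

$$X\ne0\ \text{almost surely},\qquad \Pr\{X^Tv\neq0\}>0\ \text{ for every } v\ne0. \tag{3.2}$$

Under Assumption 1 this holds because $X^Tv$ is Gaussian with variance $v^TRv>0$.

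*Proposition 3.1:* Let $X$ satisfy (3.2) and let $0<\beta<2$. Then there is a $\rho<1$ such that

$$\|E\{A\}\|\le\rho,\qquad \|T(M)\|\le\rho\|M\|\quad\text{for every } n\times n \text{ matrix } M.$$

In particular, (2.4) and (2.5) are asymptotically stable.

*Proof:* The matrix $A$ multiplies the component of $v$ along $X$ by $1-\beta\in(-1,1)$ and fixes the orthogonal component. So $|Av|\le|v|$, with strict inequality when $X^Tv\ne0$. By (3.2), the continuous function $v\mapsto E|Av|$ is less than 1 at every point of the unit sphere, and hence its maximum $\rho$ there is less than 1. For every unit vector $v$,

$$|E\{A\}v|\le E|Av|\le\rho,\qquad |E\{AMA\}v|\le\|M\|\,E|Av|\le\rho\|M\|. \tag{3.3}$$

∎

The second estimate in (3.3) is the triangle inequality together with $|AMAv|\le|MAv|\le\|M\|\,|Av|$. The left factor $A$ is simply discarded, since the right factor already supplies the contraction.

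*Corollary 3.2:* Under Assumptions 1 and 2, with $n\ge3$ and $0<\beta<2$, the mean weight vector converges to $W^*$. The matrix $C_k$ and the mean square error converge to finite limits that do not depend on $W_0$. All three converge geometrically.

*Proof:* We have $|m_k|\le\rho^k|m_0|$. By (3.1) and Proposition 3.1, the series $C_\infty=\beta^2\epsilon^*\sum_{j\ge0}T^j(H)$ converges. Its sum is a fixed point of (2.5), so

$$\|C_k-C_\infty\|=\|T^k(C_0-C_\infty)\|\le\rho^k\|C_0-C_\infty\|.$$

Finally, the mean square error is $E\{(e_k^*-X_k^TV_k)^2\}=\epsilon^*+\operatorname{tr}(RC_k)$. ∎

The restriction $n\ge3$ is also present in [4, Appendix I]. It cannot be removed when $\epsilon^*>0$, because $\operatorname{tr}H$ is infinite for $n\le2$.

## IV. Comparison with Earlier Proofs

### A. The Steps That Are Removed

The proof in [4] uses Gaussian symmetry to decouple the entries of $C_k$. It then needs estimates of normalized fourth moments, an induction to keep the diagonal entries nonnegative, and a lower bound on the entries of $B$. None of these appears in Section III.

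The more demanding comparison is with the energy argument of [6]–[8]. Written out as a proof of stability of (2.4) and (2.5), it has the following steps.

1. Use $\Pi^2=\Pi$ to compute
$$E\{A^2\}=I-\beta(2-\beta)B. \tag{4.1}$$
2. Show that $B$ is positive definite, so that the largest eigenvalue $q$ of (4.1) is less than 1.
3. Deduce $\operatorname{tr}T(C)\le q\operatorname{tr}C$ for positive semidefinite $C$. This is usually done by conditioning on the current error.
4. Check that $T$ preserves semidefiniteness, so that step 3 can be iterated and the trace controls every entry.
5. Extend the conclusion to indefinite matrices, such as $C_0-C_\infty$, by splitting them into semidefinite parts.
6. Treat the mean by Jensen's inequality or by the eigenvalues of $I-\beta B$.

Our proof keeps only the qualitative content of steps 1 and 2: a step never lengthens a vector, and sometimes shortens it. Steps 3–6 are replaced by the single line (3.3). Steps 4 and 5 are needed only because the trace is not a norm, whereas (3.3) applies to every matrix at once. The one fact we use in exchange is that a continuous function attains its maximum on a sphere.

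Two other works are close in spirit. Wang, Agaskar and Lu [9] vectorize the Kaczmarz covariance equation. For $\beta=1$ they state, with the proof omitted, that the largest eigenvalue of $E\{A\otimes A\}$ is at most that of $E\{A\}$. Our estimate likewise lets one factor $A$ control both, but it needs no Kronecker product and allows $A$ to be indefinite, as it is when $\beta>1$ and $n\ge2$. Dereziński and Dong [10, Lemma 10] use the spectral norm to bound the term corresponding to $E\{\Pi M\Pi\}$, in a study of polynomial convergence rates.

### B. An Explicit Rate

The constant $\rho$ is not explicit, while the proof in [4] also gives a rate for the trace. To recover that rate we bring in (4.1) and keep both factors $A$.

*Proposition 4.1:* Let $X$ satisfy (3.2).

(a) If $0<\beta<2$ and $q=1-\beta(2-\beta)\lambda_{\min}(B)$, then $q<1$ and $\|T(M)\|\le q\|M\|$ for all $M$, with equality at $M=I$. Also $\operatorname{tr}T(C)\le q\operatorname{tr}C$ for positive semidefinite $C$. Under Assumption 1,

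$$q\le1-\beta(2-\beta)\,\frac{\lambda_{\min}}{2\lambda_{\min}+\operatorname{tr}R}. \tag{4.2}$$

(b) If $\beta\le0$ or $\beta\ge2$, then (2.5) is not asymptotically stable.

*Proof:* (a) By (4.1), $q=\|E\{A^2\}\|=\|T(I)\|\le\rho<1$. For unit vectors $u$ and $v$, the Cauchy–Schwarz inequality gives

$$|u^TT(M)v|\le\|M\|\,E\{|Au|\,|Av|\}\le\|M\|\left(E|Au|^2\,E|Av|^2\right)^{1/2}\le q\|M\|.$$

The trace bound follows from $\operatorname{tr}T(C)=\operatorname{tr}(E\{A^2\}C)$, and (4.2) follows from (A.3) in the Appendix.

(b) Now $\beta(2-\beta)\le0$, so (4.1) gives $\operatorname{tr}T(C)\ge\operatorname{tr}C$ for positive semidefinite $C$. Since $T$ preserves semidefiniteness, $\operatorname{tr}T^k(I)\ge n$ for all $k$. ∎

The equality $\|T\|=\|T(I)\|$ in part (a) is an instance of a known property of positive linear maps [11, Ch. 2], and the trace bound is step 3 above. The rate in [4] has $2\lambda_{\max}$ in place of $2\lambda_{\min}$ in the denominator of (4.2), so it follows from (4.2).

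## V. Conclusion

For data satisfying (3.2) and $0<\beta<2$, one homogeneous NLMS step reduces the expected length of every vector by a common factor. The triangle inequality transfers this factor to the mean equation and to the covariance equation, which proves the stability theorem of [4]. The Gaussian assumption serves only to derive the equations, to bound the forcing term when $n\ge3$, and to express the rate through the eigenvalues of $R$.

## Appendix

We prove (3.1) and the bound on $B$ under Assumption 1. Both bounds appear in [4]. We derive them from the identity $1/s=\int_0^\infty e^{-ts}\,dt$, a standard device for ratios of Gaussian quadratic forms. To our recollection, a similar exponential weight is used in [3].

Choose an orthonormal basis in which the coordinates $x_i$ of $X$ are independent with variances $\lambda_i$. For $t\ge0$,

$$E\{e^{-tx_i^2}\}=(1+2t\lambda_i)^{-1/2},\qquad E\{x_i^2e^{-tx_i^2}\}=\lambda_i(1+2t\lambda_i)^{-3/2}. \tag{A.1}$$

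Put $\varphi(t)=\prod_j(1+2t\lambda_j)^{-1/2}$. All integrands below are nonnegative, so expectation and integration may be interchanged. For $n\ge3$,

$$E\{|X|^{-2}\}=\int_0^\infty\varphi(t)\,dt\le\int_0^\infty(1+2t\lambda_{\min})^{-n/2}\,dt=\frac1{(n-2)\lambda_{\min}}. \tag{A.2}$$

Since $H$ is positive semidefinite, this proves (3.1). For $n\le2$ the first integral diverges, because $\varphi(t)\ge(1+2t\lambda_{\max})^{-1}$.

In this basis $B$ is diagonal, since $x_ix_j/|X|^2$ is odd in $x_i$ when $i\ne j$. By (A.1) and $1+y\le e^y$,

$$B_{ii}=\int_0^\infty\frac{\lambda_i\,\varphi(t)}{1+2t\lambda_i}\,dt\ge\lambda_i\int_0^\infty e^{-t(2\lambda_i+\operatorname{tr}R)}\,dt=\frac{\lambda_i}{2\lambda_i+\operatorname{tr}R}\ge\frac{\lambda_{\min}}{2\lambda_{\min}+\operatorname{tr}R}. \tag{A.3}$$
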